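\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\XCal}{\mathcal{X}}
\newcommand{\ECal}{\mathcal{E}}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\argmin}{\mathop{\rm argmin}}

\begin{document}

\begin{center}
{\bf\LARGE Last-Iterate Bandit Learning in Strongly Monotone \\[.2cm] Games from a One-Player Inequality}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider learning in smooth and strongly monotone games when each player sees only its own realized reward. Ba, Lin, Zhang and Zhou proved that, under a barrier-based mirror descent algorithm, the expected squared distance from the last joint action to the Nash equilibrium is $\tilde{O}(nT^{-1/2})$. We give a short, self-contained proof of this theorem for the same algorithm, step sizes and class of games. The idea is to apply monotonicity at the action that is actually played. All the analysis then concerns one player facing arbitrary opponents, and the theorem follows by adding the players' inequalities. No smoothed game, multi-agent estimator lemma or case analysis at the boundary is needed, and the few facts we use about barriers and estimators are proved by one-variable calculus. The resulting bound is explicit and involves only the smoothness of each reward in the player's own action. The same lemmas give the regret bound and the extension to noisy rewards.
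\end{abstract}

\section{Introduction}
In multi-agent online learning with bandit feedback, several players act repeatedly, and each of them learns nothing after a round except the reward it has collected. Two guarantees are desirable in this model. A player should have small regret whatever the others do. If everyone follows the same rule, the joint action itself, and not only its time average, should approach a Nash equilibrium.

\citet{Ba} obtained both guarantees for smooth and strongly monotone games. Their algorithm has regret $\tilde{O}(n\sqrt{T})$ in dimension $n$, and their main result (Theorem~3.8 there) states that the joint action $\hat{x}^T$ of round $T$ and the equilibrium $x^\star$ satisfy
\begin{equation}\label{eq:goal}
\EE\|\hat{x}^T - x^\star\|^2 = \tilde{O}(nT^{-1/2}).
\end{equation}
Each player keeps a base point $x_i^t$ and plays a random perturbation $\hat{x}_i^t$ of it. The proof of Eq.~\eqref{eq:goal} applies monotonicity at the profile of base points, where no reward is ever observed. It therefore has to measure how every player's perturbation distorts every other player's gradient estimate, which is done by smoothing the game over a product of balls and spheres. It also sorts the players according to whether $x_i^\star$ is near the boundary, moves those coordinates inward, and estimates the resulting changes in the gradient field. This leads to our question: \textit{does the multi-agent theorem need a multi-agent analysis, or is it the sum of inequalities that each player satisfies on its own?}

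\subsection{Related Work}
For a single agent, the one-point spherical estimator is due to \citet{Flaxman}. Sampling from the ellipsoid of a self-concordant barrier was introduced by \citet{Abernethy} and carried over to smooth rewards by \citet{Saha}. \citet{Hazan} let the ellipsoid shrink with time and reached $\tilde{O}(\sqrt{T})$ regret for smooth and strongly concave rewards with a follow-the-regularized-leader (FTRL) update. Lower bounds for noisy feedback are given by \citet{Shamir}.

For strongly monotone games, \citet{Bravo} proved a rate of $T^{-1/3}$. The closest works to ours are \citet{Ba} and \citet{Dong}. The latter allows a general second regularizer and keeps the plan of the former, including the joint smoothing and the two cases for the comparator. \citet{Drusvyatskiy} give a short proof of a $T^{-1/2}$ rate with no logarithm. It concerns a different algorithm, goes through the equilibrium of a smoothed game, and assumes in addition that the Jacobian of the gradient field is Lipschitz. \citet{Tatarenko} also obtain a $T^{-1/2}$ rate for zeroth-order gradient play. Neither result covers the algorithm of \citet{Ba}. Recent work on bandit last-iterate convergence treats matrix and bilinear games, where strong monotonicity is absent \citep{Fiegel, Maiti}.

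We borrow several ideas from outside bandit learning. The equivalence of adaptive mirror descent and FTRL is due to \citet{McMahan}. Locating the last iterate through the strong convexity of the accumulated objective is familiar from dual averaging \citep{Nesterov09, Xiao}. The function $\Gamma$ of Section~\ref{sec:rate} underlies the merit function of \citet{Scrimali} for strongly monotone variational inequalities.

\subsection{Our Contributions}
We show that Eq.~\eqref{eq:goal} is a sum of one-player inequalities. The proof is simpler than that of \citet{Ba} in three ways.
\begin{enumerate}
\item \textit{The multi-agent analysis disappears.} Lemma~\ref{lem:one} is a statement about one player, and it involves the reward gradient only at the played action. The opponents' perturbations are then part of the reward function and cause no error. The smoothed game, the multi-agent estimator lemma and the multi-agent descent lemma are no longer needed. This is the main new step.
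\item \textit{The boundary cases disappear.} The sum of the players' inequalities is convex in the comparator. Moving the comparator into the interior thus takes one application of convexity, and the gradient field is never evaluated at the moved point.
\item \textit{The tools are elementary.} A reflection takes the place of Stokes' theorem. The observation that each iterate minimizes one accumulated objective takes the place of the three-point identity and the descent recursion. The classical facts about barriers are proved in a few lines.
\end{enumerate}
The complete proof of the main result, Theorem~\ref{thm:main}, is in Appendices~\ref{app:tools}--\ref{app:main} and relies on no cited result. It also improves the dependence on the number of players (Remark~\ref{rem:compare}). Appendices~\ref{app:regret} and~\ref{app:noise} recover the other two theorems of \citet{Ba}.

\section{Single-Agent Learning with Bandit Feedback}\label{sec:SA}
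In this section, one player acts in a compact convex set $\XCal \subseteq \br^d$ with nonempty interior. The reward functions $u^1, u^2, \ldots: \XCal \to [-L, L]$ are differentiable with $\ell$-Lipschitz gradients. They may be random and may depend on the past. We require only that the player's random draw $z^t$ is independent of $(u^1, \ldots, u^t, z^1, \ldots, z^{t-1})$, and we write $\EE_t$ for expectation conditioned on this tuple. Vectors carry the Euclidean norm and matrices the operator norm.

We state one lemma for each of the three components of the algorithm, and then combine them.

\subsection{Self-Concordant Barrier Function}
\begin{definition}
A convex $C^3$ function $R: \intr(\XCal) \to \br$ is a $\nu$-self-concordant barrier if it tends to $+\infty$ at the boundary of $\XCal$ and each of its restrictions $\psi(s) = R(x + sh)$ to a line satisfies $|\psi'''| \leq 2(\psi'')^{3/2}$ and $(\psi')^2 \leq \nu\psi''$.
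\end{definition}
Adding a constant to $R$ does not affect the algorithm, so we take $\min R = 0$ for all barriers. The following facts are classical \citep{Nesterov94}.
\begin{lemma}\label{lem:barrier}
Let $g$ be the sum of $R$ and a quadratic function with Hessian $cI$, where $c > 0$. Let $x \in \intr(\XCal)$ and $A = (\nabla^2 g(x))^{-1/2}$. Then:
\begin{enumerate}
\item $x + Aw \in \XCal$ whenever $\|w\| \leq 1$.
\item If $\|A\nabla g(x)\| \leq \delta \leq \frac{1}{2}$, then $\min g \geq g(x) - 2\delta^2$.
\item $R((1-\epsilon)q + \epsilon x) \leq R(x) + \nu\log(1/\epsilon)$ for all $q \in \XCal$ and $\epsilon \in (0, 1]$.
\end{enumerate}
\end{lemma}

\subsection{Single-Shot Ellipsoidal Estimator}
Let $A$ be symmetric and positive definite, and let $u$ be a $C^1$ function on the ellipsoid $\ECal = \{x + Aw: \|w\| \leq 1\}$. For $z$ uniform on the unit sphere of $\br^d$, the played point and the gradient estimate are
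\[
\hat{x} = x + Az, \qquad \hat{v} = d \cdot u(\hat{x})A^{-1}z.
\]
We need only the following mean value property, a weak form of the smoothing identity of \citet{Flaxman}.
\begin{lemma}\label{lem:estimator}
For each $h \in \br^d$ there is a probability measure $\rho$ on $\ECal$, with mean $x$, such that $\EE\langle\hat{v}, h\rangle = \int \langle\nabla u(y), h\rangle \, \rho(\mathrm{d}y)$.
\end{lemma}

\subsection{Mirror Descent}
Fix a modulus $\mu > 0$ and step sizes $\eta_1 \geq \eta_2 \geq \cdots > 0$. Put $c_t = \mu\eta_t(t+1)$ and $D_R(p, x) = R(p) - R(x) - \langle\nabla R(x), p - x\rangle$. Starting from $x^1 = \argmin R$, the update of \citet{Ba} is
\begin{equation}\label{eq:prox}
x^{t+1} = \argmin g_t, \qquad g_t(p) = \eta_t\langle\hat{v}^t, x^t - p\rangle + \tfrac{c_t}{2}\|x^t - p\|^2 + D_R(p, x^t).
\end{equation}
The minimizer is unique and interior, since $g_t$ is strictly convex and blows up at the boundary. The scaling matrix is $A^t = (\nabla^2 R(x^t) + c_t I)^{-1/2}$, so that
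\begin{equation}\label{eq:A}
\|A^t\|^2 \leq \frac{1}{\mu\eta_t t}.
\end{equation}
\begin{lemma}\label{lem:leader}
Suppose that $\delta_t := \eta_t\|A^t\hat{v}^t\| \leq \frac{1}{2}$ for all $t < T$, and write $\Delta^t(p) = \langle\hat{v}^t, x^t - p\rangle + \frac{\mu}{2}\|x^t - p\|^2$. For every $p \in \intr(\XCal)$,
\[
\tfrac{\mu\eta_T T}{2}\|x^T - p\|^2 \leq R(p) + \tfrac{\mu\eta_1}{2}\|x^1 - p\|^2 + \sum_{t<T}\left(\eta_t\Delta^t(p) + 2\delta_t^2\right).
\]
\end{lemma}
\begin{remark}
This inequality would also follow by summing the descent lemma of \citet{Ba}. We prove it directly: $x^T$ minimizes a strongly convex function whose minimum is at least $-2\sum_{t<T}\delta_t^2$, so it is close to any point where that function is small.
\end{remark}

\subsection{Algorithm and Regret Bound}
Algorithm~\ref{alg} assembles the three components. Its actions are feasible by Lemma~\ref{lem:barrier}(1).
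\begin{algorithm}[ht]
\caption{Barrier mirror descent with bandit feedback \citep{Ba}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} step sizes $\eta_t$, modulus $\mu$ and barrier $R$. Let $x^1 = \argmin R$.
\FOR{$t = 1, 2, \ldots$}
\STATE form $A^t = (\nabla^2 R(x^t) + \mu\eta_t(t+1)I)^{-1/2}$ and sample $z^t$ uniformly from the unit sphere.
\STATE play $\hat{x}^t = x^t + A^t z^t$ and observe $u^t(\hat{x}^t)$.
\STATE form $\hat{v}^t = d \cdot u^t(\hat{x}^t)(A^t)^{-1}z^t$ and compute $x^{t+1}$ from Eq.~\eqref{eq:prox}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We first record the regret bound of \citet{Ba} with explicit constants. It is not used in the proof of the main theorem.
\begin{theorem}\label{thm:regret}
Suppose that $u^1, \ldots, u^T$ are fixed in advance and $\mu$-strongly concave, and that $\XCal$ has diameter $B$. With $\eta_t = \frac{1}{2dL\sqrt{T}}$, Algorithm~\ref{alg} satisfies
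\[
\max_{q \in \XCal}\sum_{t=1}^T\left(u^t(q) - \EE u^t(\hat{x}^t)\right) \leq dL\left(\nu + \tfrac{2\ell}{\mu} + 3\right)\sqrt{T}\log(eT) + \tfrac{\mu B^2}{2}.
\]
\end{theorem}
The inequality that we carry over to games is the next one. It is written in terms of the played actions, and it does not require concavity.
\begin{lemma}[One-player inequality]\label{lem:one}
Suppose that the step sizes are non-increasing and $\eta_t \leq \frac{1}{2dL\sqrt{t}}$ for $t \leq T$. For every fixed $p \in \intr(\XCal)$, Algorithm~\ref{alg} satisfies
\begin{align*}
\tfrac{\mu\eta_T T}{2}\,\EE\|\hat{x}^T - p\|^2 \leq{} & \sum_{t<T}\eta_t\,\EE\left[\langle\nabla u^t(\hat{x}^t), \hat{x}^t - p\rangle + \mu\|\hat{x}^t - p\|^2\right] \\
& + R(p) + \tfrac{\mu\eta_1}{2}\|x^1 - p\|^2 + \left(1 + \tfrac{2\ell^2}{\mu^2}\right)\log(eT).
\end{align*}
\end{lemma}
Lemmas~\ref{lem:barrier}--\ref{lem:leader} are proved in Appendix~\ref{app:tools}, Lemma~\ref{lem:one} in Appendix~\ref{app:one}, and Theorem~\ref{thm:regret} in Appendix~\ref{app:regret}.

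\section{Multi-Agent Learning with Bandit Feedback}
In this section, every player of a game runs Algorithm~\ref{alg}. We recall the model and then state the main theorem.

\subsection{Basic Definition and Notation}
Player $i \in \{1, \ldots, N\}$ has a compact convex action set $\XCal_i \subseteq \br^{n_i}$ with nonempty interior, and a $\nu_i$-self-concordant barrier $R_i$ for it. We put $\XCal = \prod_i \XCal_i$ and $n = \sum_i n_i$, and let $B$ be the diameter of $\XCal$.
\begin{definition}
The game is smooth and concave if each reward $u_i: \XCal \to \br$ is continuous, is concave and differentiable in $x_i$, and has a Lipschitz individual gradient $v_i = \nabla_{x_i}u_i$. A profile $x^\star$ is a Nash equilibrium if $x_i^\star$ maximizes $u_i(\cdot\,; x_{-i}^\star)$ over $\XCal_i$ for every $i$.
\end{definition}
We let $\ell_i$ be a Lipschitz constant of $v_i$ \textit{in the player's own action}, meaning that $\|v_i(x_i; x_{-i}) - v_i(x_i'; x_{-i})\| \leq \ell_i\|x_i - x_i'\|$. It can be taken no larger than the Lipschitz constant $\bar{\ell}_i$ of $v_i$ in the joint action.

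\subsection{Strongly Monotone Games}
\begin{definition}
Let $\beta, \lambda_1, \ldots, \lambda_N > 0$. A smooth and concave game is $(\beta, \{\lambda_i\})$-strongly monotone if $\sum_i \lambda_i\langle v_i(x) - v_i(x'), x_i - x_i'\rangle \leq -\beta\|x - x'\|^2$ for all $x, x' \in \XCal$.
\end{definition}
We write $\Lambda = \sum_i \lambda_i$ and $\kappa_i = \lambda_i\ell_i/\beta$. Taking $x$ and $x'$ to differ in one player's action shows that $\kappa_i \geq 1$.
\begin{example}[Cournot Competition]\label{ex:cournot}
Let each $\XCal_i$ be an interval and $u_i(x) = x_i(a_i - b\sum_j x_j)$ with $b > 0$. Then $v_i(x) = a_i - bx_i - b\sum_j x_j$, so we may take $\beta = b$ and $\lambda_i = 1$. Here $\ell_i = 2b$, while $\bar{\ell}_i = b\sqrt{N+3}$.
\end{example}

\subsection{Algorithm}\label{sec:MA-alg}
Player $i$ runs Algorithm~\ref{alg} on $\XCal_i$ with dimension $d = n_i$, barrier $R_i$ and modulus $\mu = \beta/\lambda_i$, and observes $u_i(\hat{x}^t)$ in round $t$. The step sizes are common, and all the draws $z_i^t$ are independent. This is exactly Algorithm~2 of \citet{Ba}.

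Player $i$ thus faces the reward functions $u^t = u_i(\cdot\,; \hat{x}_{-i}^t)$. The functions $u^1, \ldots, u^t$ are determined by the earlier rounds and by $z_{-i}^t$, all of which are independent of $z_i^t$. Hence Section~\ref{sec:SA} applies to each player, with $\ell = \ell_i$ and
\begin{equation}\label{eq:bridge}
\nabla u^t(\hat{x}_i^t) = v_i(\hat{x}^t).
\end{equation}

\subsection{Finite-Time Last-Iterate Convergence Rate}\label{sec:rate}
\begin{theorem}\label{thm:main}
Suppose that $x^\star$ is the Nash equilibrium of a smooth and $(\beta, \{\lambda_i\})$-strongly monotone game with $|u_i| \leq L$ for all $i$. If the players follow Section~\ref{sec:MA-alg} with $\eta_t = \frac{1}{2nL\sqrt{t}}$, then for every $T \geq 1$,
\[
\EE\|\hat{x}^T - x^\star\|^2 \leq \frac{2nL\log(eT)}{\beta\sqrt{T}}\sum_{i=1}^N \lambda_i\left(\nu_i + 4\kappa_i^2 + 6\right) + \frac{7B^2}{\sqrt{T}} = \tilde{O}(nT^{-1/2}).
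\]
\end{theorem}
\begin{remark}\label{rem:compare}
As in \citet{Ba}, the notation $\tilde{O}$ hides the parameters of the game and of the barriers. Up to absolute constants, the coefficient of $\frac{nL\log T}{\beta\sqrt{T}}$ in their Appendix~F is $\sum_i \lambda_i\nu_i + \Lambda\sum_i(\lambda_i\bar{\ell}_i/\beta)^2$. Ours is $\sum_i \lambda_i\nu_i + \sum_i \lambda_i\kappa_i^2$, which is never larger. In Example~\ref{ex:cournot}, the second term drops from $N^2(N+3)$ to $4N$. Our proof makes no use of Lipschitz continuity in the opponents' actions.
\end{remark}
To prove Theorem~\ref{thm:main}, we add the inequalities of Lemma~\ref{lem:one} with weights $\lambda_i$. By Eq.~\eqref{eq:bridge}, all the gradients are taken at the same profile $\hat{x}^t$, and the terms in square brackets add up to $\Gamma(\hat{x}^t, p)$, where
\[
\Gamma(x, p) = \sum_{i=1}^N \lambda_i\langle v_i(x), x_i - p_i\rangle + \beta\|x - p\|^2.
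\]
This function is convex in $p$ and nonpositive at $p = x^\star$. Appendix~\ref{app:main} completes the computation.
\begin{remark}
The proof uses only that $\eta_t$ is non-increasing and at most $\frac{1}{2nL\sqrt{t}}$ for $t \leq T$, with equality at $t = T$. The bound at time $T$ therefore also holds for the constant step size $\frac{1}{2nL\sqrt{T}}$.
\end{remark}

\section{Concluding Remarks and Future Directions}
The last-iterate theorem of \citet{Ba} follows from an inequality that each player satisfies against arbitrary opponents. Because that inequality is written at the played actions, the game enters only when the inequalities are added. Our argument retains the factor $\log T$, which comes from the barrier and from a harmonic sum. It would be interesting to know whether this factor can be removed for the same algorithm, and whether the same reduction gives a short proof of a high-probability bound.

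\appendix

\section{Proofs of Lemmas~\ref{lem:barrier}, \ref{lem:estimator} and~\ref{lem:leader}}\label{app:tools}
\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
For a unit vector $w$, let $\phi(s) = g(x + sAw)$ on $[0, s_0)$, where $s_0$ is the time at which the ray meets the boundary. The quadratic part of $g$ increases $\phi''$ and leaves $\phi'''$ unchanged, so $|\phi'''| \leq 2(\phi'')^{3/2}$. This says that $(\phi'')^{-1/2}$ is $1$-Lipschitz. Since $\phi''(0) = 1$,
\[
1 - s \leq \phi''(s)^{-1/2} \leq 1 + s.
\]
If $s_0 < 1$, the left inequality keeps $\phi''$, and hence $\phi$, bounded up to the boundary. This is impossible, which proves (1). The right inequality integrates to $\phi'(s) \geq -\delta + \frac{s}{1+s}$. Thus $\phi' \geq -\delta$ everywhere and $\phi' \geq 0$ for $s \geq 2\delta$. So $\phi \geq \phi(0) - 2\delta^2$ on every ray, which proves (2).

The condition $(\psi')^2 \leq \nu\psi''$ says that the positive function $f = \exp(-R/\nu)$ is concave. Hence $f((1-\epsilon)q + \epsilon x) \geq \epsilon f(x)$ for interior $q$, and by continuity for all $q \in \XCal$. Taking logarithms proves (3).
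\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:estimator}]
By scaling, we may assume that $h = Aw$ with $\|w\| = 1$. With $\zeta = \langle z, w\rangle$, we have $\langle\hat{v}, h\rangle = d\zeta u(\hat{x})$. The reflection $z \mapsto z - 2\zeta w$ preserves the law of $z$, changes the sign of $\zeta$, and sends $\hat{x}$ to $\hat{x} - 2\zeta h \in \ECal$. Therefore
\[
\EE\langle\hat{v}, h\rangle = \tfrac{d}{2}\,\EE\left[\zeta\left(u(\hat{x}) - u(\hat{x} - 2\zeta h)\right)\right] = \EE\left[d\zeta^2\langle\nabla u(y), h\rangle\right],
\]
where $y = \hat{x} - 2\theta\zeta h \in \ECal$ and $\theta$ is an independent uniform variable on $[0, 1]$. The weight $d\zeta^2$ has mean one, so we can take $\rho$ to be the law of $y$ under this weight. The weight is even in $z$ and $y - x$ is odd in $z$, so $\rho$ has mean $x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:leader}]
Put $c_0 = \mu\eta_1$ and define the accumulated objective
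\[
G_t(p) = R(p) + \tfrac{c_0}{2}\|x^1 - p\|^2 + \sum_{s<t}\left(\eta_s\langle\hat{v}^s, x^s - p\rangle + \tfrac{c_s - c_{s-1}}{2}\|x^s - p\|^2\right).
\]
We claim that $x^t$ minimizes $G_t$. This holds for $t = 1$, with $\min G_1 = 0$. If it holds for $t$, then $\nabla G_t(x^t) = 0$. Since $G_t - R$ is quadratic with Hessian $c_{t-1}I$,
\begin{equation}\label{eq:expand}
G_t(p) = \min G_t + D_R(p, x^t) + \tfrac{c_{t-1}}{2}\|x^t - p\|^2.
\end{equation}
Adding the next summand gives $G_{t+1} = \min G_t + g_t$, which is minimized at $x^{t+1}$. This proves the claim.

As $g_t(x^t) = 0$ and $\nabla g_t(x^t) = -\eta_t\hat{v}^t$, Lemma~\ref{lem:barrier}(2) gives $\min g_t \geq -2\delta_t^2$. Hence $\min G_T \geq -2\sum_{t<T}\delta_t^2$. Together with Eq.~\eqref{eq:expand} and $D_R \geq 0$, this yields
\[
\tfrac{c_{T-1}}{2}\|x^T - p\|^2 \leq G_T(p) + 2\sum_{t<T}\delta_t^2.
\]
The step sizes are non-increasing, so $c_{t-1} \geq \mu\eta_t t$ and $c_t - c_{t-1} \leq \mu\eta_t$ for all $t \geq 1$. Using the first bound on the left and the second in $G_T$ proves the lemma.
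\end{proof}

\section{Proof of Lemma~\ref{lem:one}}\label{app:one}
All the random variables below are bounded for each $t$. Indeed, a deterministic bound on $R(x^t)$ confines $x^t$ to a compact subset of $\intr(\XCal)$. This bounds $\nabla R(x^t)$ and $\hat{v}^t$, and then $g_t(x^{t+1}) \leq 0$ bounds $R(x^{t+1})$.

Fix a round and drop the superscript $t$. On the sampling ellipsoid, $\nabla u$ stays within $\ell\|A\|$ of $\nabla u(x)$. Consequently,
\begin{align*}
\EE_t\Delta(p) & \leq \langle\nabla u(x), x - p\rangle + \ell\|A\|\|x - p\| + \tfrac{\mu}{2}\|x - p\|^2 \\
& \leq \EE_t\left[\langle\nabla u(x), \hat{x} - p\rangle + \ell\|A\|\|\hat{x} - p\| + \tfrac{\mu}{2}\|\hat{x} - p\|^2\right] \\
& \leq \EE_t\left[\langle\nabla u(\hat{x}), \hat{x} - p\rangle + 2\ell\|A\|\|\hat{x} - p\| + \tfrac{\mu}{2}\|\hat{x} - p\|^2\right] \\
& \leq \EE_t\left[\langle\nabla u(\hat{x}), \hat{x} - p\rangle + \mu\|\hat{x} - p\|^2\right] + \tfrac{2\ell^2}{\mu}\|A\|^2.
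\end{align*}
The first line is Lemma~\ref{lem:estimator} with $h = x - p$. The second is Jensen's inequality, since $\EE_t\hat{x} = x$. The third replaces $\nabla u(x)$ by $\nabla u(\hat{x})$, and the last is Young's inequality.

We have $\delta_t \leq \eta_t dL \leq \frac{1}{2\sqrt{t}}$, so we may take expectations in Lemma~\ref{lem:leader} and insert this estimate. By Eq.~\eqref{eq:A}, the error from round $t$ is
\[
2\delta_t^2 + \tfrac{2\ell^2\eta_t}{\mu}\|A^t\|^2 \leq \left(\tfrac{1}{2} + \tfrac{2\ell^2}{\mu^2}\right)\tfrac{1}{t}.
\]
Finally, $\EE_T\|\hat{x}^T - p\|^2 \leq \|x^T - p\|^2 + \|A^T\|^2$, so by Eq.~\eqref{eq:A} replacing $x^T$ with $\hat{x}^T$ on the left costs at most $\frac{1}{2}$. Both $1$ and $\sum_{t<T} 1/t$ are at most $\log(eT)$, and the lemma follows. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $x \in \XCal$. Optimality of $x_i^\star$ gives $\langle v_i(x^\star), x_i - x_i^\star\rangle \leq 0$ for every $i$, so strong monotonicity gives $\Gamma(x, x^\star) \leq 0$. Concavity gives $\langle v_i(x), x_i - x_i^1\rangle \leq u_i(x) - u_i(x_i^1; x_{-i}) \leq 2L$, so $\Gamma(x, x^1) \leq 2L\Lambda + \beta B^2$. Take $\epsilon = T^{-1/2}$ and the interior point $p = (1-\epsilon)x^\star + \epsilon x^1$. By convexity of $\Gamma(x, \cdot)$ and Lemma~\ref{lem:barrier}(3),
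\[
\Gamma(x, p) \leq \frac{2L\Lambda + \beta B^2}{\sqrt{T}}, \qquad R_i(p_i) \leq \frac{\nu_i}{2}\log T.
\]
Apply Lemma~\ref{lem:one} to player $i$ and the point $p_i$, multiply by $\lambda_i$, and sum over $i$. Using $\sum_{t<T}\eta_t \leq \frac{\sqrt{T}}{nL}$ and $n \geq 1$, we obtain
\begin{align*}
\frac{\beta\sqrt{T}}{4nL}\,\EE\|\hat{x}^T - p\|^2 & \leq \sum_{t<T}\eta_t\,\EE\Gamma(\hat{x}^t, p) + \frac{\beta B^2}{4nL} + \sum_{i=1}^N \lambda_i\left(\frac{\nu_i}{2} + 2\kappa_i^2 + 1\right)\log(eT) \\
& \leq \frac{5\beta B^2}{4nL} + \sum_{i=1}^N \lambda_i\left(\frac{\nu_i}{2} + 2\kappa_i^2 + 3\right)\log(eT).
\end{align*}
The distances $\|\hat{x}^T - x^\star\|$ and $\|\hat{x}^T - p\|$ are at most $B$ and differ by at most $\epsilon B$. Hence $\|\hat{x}^T - x^\star\|^2 \leq \|\hat{x}^T - p\|^2 + 2B^2/\sqrt{T}$, and the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}
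Fix a round and drop the superscript $t$. For $p \in \XCal$ and $y$ in the sampling ellipsoid, strong concavity and smoothness give, respectively,
\[
\langle\nabla u(y), y - p\rangle \leq u(y) - u(p) - \tfrac{\mu}{2}\|y - p\|^2, \qquad \langle\nabla u(y), x - y\rangle \leq u(x) - u(y) + \tfrac{\ell}{2}\|A\|^2.
\]
Add these and integrate against the measure $\rho$ of Lemma~\ref{lem:estimator} for $h = x - p$. Since $\rho$ has mean $x$, Jensen's inequality gives the first bound below. Smoothness and $\EE_t\hat{x} = x$ give the second:
\[
\EE_t\Delta(p) \leq u(x) - u(p) + \tfrac{\ell}{2}\|A\|^2 \leq \EE_t u(\hat{x}) - u(p) + \ell\|A\|^2.
\]
Given $q \in \XCal$, take $p = (1-\epsilon)q + \epsilon x^1$ with $\epsilon = T^{-1/2}$. Let $\eta$ be the constant step size, so that $\delta_t \leq \frac{1}{2\sqrt{T}}$. Apply Lemma~\ref{lem:leader} at time $T+1$ and discard its left-hand side. With Eq.~\eqref{eq:A} and Lemma~\ref{lem:barrier}(3), this gives
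\[
\eta\sum_{t=1}^T\left(u^t(p) - \EE u^t(\hat{x}^t)\right) \leq \tfrac{\nu}{2}\log T + \tfrac{\mu\eta B^2}{2} + \tfrac{1}{2} + \tfrac{\ell}{\mu}\log(eT).
\]
Concavity gives $u^t(q) \leq u^t(p) + 2L/\sqrt{T}$, and dividing by $\eta$ finishes the proof. \qed

\section{Imperfect Bandit Feedback}\label{app:noise}
Suppose that player $i$ observes $u_i(\hat{x}^t) + \xi_i^t$, where $|\xi_i^t| \leq \sigma$ and $\xi_i^t$ has mean zero given the earlier rounds and $\hat{x}^t$. Include the earlier noise in the conditioning of $\EE_t$. The noise then leaves $\EE_t\hat{v}_i^t$ unchanged, and $\|A_i^t\hat{v}_i^t\| \leq n_i(L + \sigma)$. The proof uses the estimator only through its conditional mean and this bound. Theorem~\ref{thm:main} therefore holds with $L + \sigma$ in place of $L$, both in the step size and in the conclusion.

\end{document}
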